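# Log-Uniform Posteriors are Improper Exactly When the Likelihood Survives Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Gaussian dropout rests on the log-uniform prior [13]. Hron, Matthews and Ghahramani gave a sufficient condition for this prior to yield an improper posterior [10], and later analysed its truncation in a model with one weight and one observation [11]. We give a necessary and sufficient condition for a class of likelihoods that includes ReLU networks of any size. For the same class, we determine the leading term of the normaliser and the asymptotic form of the posterior, with an optimal error rate. The result is uniform over a large family of proper approximations to the prior, including the truncated, log-normal and Student-t ones. It implies that the exact predictions of a single-output ReLU network depend, in the limit, only on the signs of the inputs, and it yields a sharp threshold for the same effect with several outputs. For logistic regression, it identifies a transition between ignoring the data and selecting the sparsest separating hyperplanes.

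## 1 Introduction

Variational dropout [13, 14] fits a factorised Gaussian $q(W)$ over weights $W\in\mathbb R^D$ by maximising $\mathbb E_q[\log \ell(W)]-\mathrm{KL}(q\|\mu)$. Here $\ell(W)=p(Y\mid X,W)$ is the likelihood and $\mu(\mathrm dW)=\prod_i \mathrm dw_i/|w_i|$ is the log-uniform prior. Proposition 1 of [10] shows that the normaliser $Z=\int\ell\,\mathrm d\mu$ is infinite if $\ell$ is continuous and non-zero where some weight vanishes. Related impropriety results for sparse hierarchical models appear in [7]. One response is to truncate the prior [16], but in a one-weight logistic model the posterior moments then depend on how the truncation is removed [11]. General results on approximating improper priors give convergence up to a constant on compact sets [2], or assume that the limiting posterior is proper [8]. Neither determines the predictions when $Z=\infty$.

In Section 2, we characterise impropriety, find the exact rate of divergence, and show that the posteriors under proper approximations of $\mu$ are asymptotically explicit finite mixtures. Section 3 applies this to neural networks. It also shows that the predictions of variational dropout can be far from the exact ones, whichever of these approximations is given to the weights. Section 4 computes the mixture for logistic regression with any number of weights and observations.

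## 2 Improper posterior and its proper approximations

We call a function $\ell$ *regular* if there are non-zero polynomials $g_1,\dots,g_J$ such that $\ell=h(g_1,\dots,g_J)$ wherever none of them vanishes, and

$$|h(z)-h(z')|\le C\sum_j|\arctan z_j-\arctan z_j'| \tag{1}$$

whenever $z$ and $z'$ lie in the same open orthant. Regular functions are bounded off a null set and are closed under sums and products.

Condition (1) holds if $|\partial_jh|\le C/(1+z_j^2)$. It therefore covers Gaussian, Student-t, logistic and probit observations, and also the softmax, viewed as a function of differences of logits. With any of these, the likelihood of a ReLU network is regular. To see this, list the polynomials giving the pre-activations, outputs and differences of outputs, for every input and every on/off pattern of the units. Their signs determine the true pattern layer by layer.

A *cut-off of range* $m\ge2$ is a product $\kappa(u)=\prod_i\kappa_i(u_i)$ of integrable unimodal functions $\kappa_i:\mathbb R\to[0,1]$ with $\kappa_i\ge1-1/m$ on $[-m,m]$. It defines a proper prior proportional to $\kappa(\log|W|)\mu(\mathrm dW)$, with the logarithm taken coordinatewise. The corresponding normaliser is

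$$Z(\kappa)=\int\ell(W)\,\kappa(\log|W|)\,\mu(\mathrm dW).$$

The range can be taken to infinity exactly when every $\kappa_i\to1$ pointwise. Examples are truncation, $\kappa_i=\mathbb 1_{[-a,b]}$ with $a,b\to\infty$, and log-normal magnitudes with growing variance. Another is the Student-t prior with $\nu\to0$ degrees of freedom, for which $\kappa_i(u)=e^u(\nu+e^{2u})^{-(\nu+1)/2}$.

Write $e^vW=(e^{v_i}w_i)_i$, so that $W=e^us$ with $u=\log|W|$ and $s\in\{\pm1\}^D$. Let $A$ consist of $0$, the unit vectors $e_i$, and the exponent vectors of all monomials in the $g_j$. The signs of $\langle\alpha-\beta,v\rangle$, $\alpha,\beta\in A$, partition the directions $v\in\mathbb R^D$ into finitely many relatively open cones, which we call *cells*. For $v$ in a cell $\sigma$, the limit

$$\ell_\sigma(W)=\lim_{t\to\infty}\ell(e^{tv}W)$$

exists for almost every $W$ and does not depend on $v$. It is also unchanged by rescalings from the span of $\sigma$, so it is the likelihood of a reduced model with $D-\dim\sigma$ continuous parameters. Define

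$$z_\sigma=\sum_s\int_{\sigma^\perp}\ell_\sigma(e^us)\,\mathrm du,\qquad V_\sigma(\kappa)=\int_\sigma\kappa(v)\,\mathrm dv,$$

using Lebesgue measure of the appropriate dimension (a unit mass in dimension zero).

A cell is *active* if $z_\sigma>0$. It is *maximal* if it is active and does not lie in the closure of another active cell. Let $\mathcal M$ be the set of maximal cells.

**Proposition 1.** *Let $\ell\ge0$ be regular and not almost everywhere zero.*

*(i) The log-uniform posterior is improper if and only if there is a $v\ne0$ such that $\lim_{t\to\infty}\ell(e^{tv}W)>0$ on a set of $W$ of positive measure.*

*(ii) Every $\sigma\in\mathcal M$ has $z_\sigma<\infty$. Uniformly over all cut-offs of range $m$,*

$$Z(\kappa)=\bigl(1+O(1/m)\bigr)\sum_{\sigma\in\mathcal M}z_\sigma V_\sigma(\kappa). \tag{2}$$

*(iii) Let $\chi$ be regular, and include its polynomials among the $g_j$. With the same uniformity,*

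$$\mathbb E_\kappa[\chi\mid X,Y]=\frac{\sum_{\sigma\in\mathcal M}z_\sigma V_\sigma(\kappa)\,\mathbb E_\sigma[\chi_\sigma]}{\sum_{\sigma\in\mathcal M}z_\sigma V_\sigma(\kappa)}+O(1/m), \tag{3}$$

*where $\mathbb E_\sigma$ refers to the proper density $\ell_\sigma/z_\sigma$ on $\{\pm1\}^D\times\sigma^\perp$.*

Proofs are collected in Appendix A. The "if" half of (i) holds for every measurable likelihood. Proposition 1 of [10] is its case $v=-e_i$, and the tail example in that paper is the case $v=e_1$.

Coordinate directions are not enough in general. For a positive Poisson count with rate $(w_1w_2)^2$, the likelihood vanishes when either weight alone tends to zero or infinity. The posterior is nevertheless improper because of $v=(1,-1)$. A second positive count with rate $w_1^2$ removes this direction, and the posterior becomes proper.

Under truncation to $[-m,m]$, Equation (2) gives $Z(\kappa)\sim cm^{d_*}$, where $d_*$ is the largest dimension of an active cell. The error rate in (2) cannot be improved: for $\ell(w)=\mathbb 1\{|w|<e\}$, the normaliser is $2(m+1)$ and the sum is $2m$.

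Sums of cone volumes times reduced integrals are known in other fields. They describe volume growth near normal crossing divisors [5] and the leading divergences of Feynman integrals [1]. The subdivision into simplicial cones used in our proof is also standard, and was applied to convergent marginal likelihoods in [3]. Two features require a separate argument here. The $g_j$ change sign and satisfy no non-degeneracy condition, so the convergence to $\ell_\sigma$ need not be uniform. Moreover, the cut-offs may widen at unrelated rates in different directions, so cells of less than the largest dimension can dominate (2). The next two sections both contain examples of this.

## 3 Loss of input magnitudes in neural networks

Consider a fully connected network with at least one hidden layer and $K$ outputs $f$. Every unit has a bias, which is counted among the $D$ weights. Assume that $p(y\mid f)$ is strictly positive and satisfies (1) on the whole space, as a function of the outputs and their differences. All weights have the same cut-off factor $\kappa_1$, and we set

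$$a=\int_{-\infty}^0\kappa_1,\qquad L=\int_{-\infty}^\infty\kappa_1.$$

Under truncation to $[-a,b]$ we have $L=a+b$.

We call a continuous activation $\phi$ *power-like* if, at each of $0^-,0^+,-\infty,+\infty$, either $\phi(z)\sim c|z|^p$ for some $c\neq0$ and $p\in\mathbb R$, or $|z|^p\phi(z)\to0$ for every real $p$. ReLU, sigmoid, tanh, softplus, ELU and GELU are all power-like. Below, $\operatorname{sgn}$ acts entrywise and takes values in $\{-1,0,1\}$.

**Proposition 2.** *Fix the network, the data and a test pair $(x_*,y_*)$. For ReLU activations,*

$$p_\kappa(y_*\mid x_*,X,Y)-p_\kappa(y_*\mid \operatorname{sgn}x_*,\operatorname{sgn}X,Y)=O\!\left(\frac1m+\frac{L^{K-1}}{a^K}\right). \tag{4}$$

*In particular, the difference is $O(1/m)$ for every cut-off when $K=1$. For any power-like activation, it tends to zero under truncation with $a,b\to\infty$ and $\liminf a/L>0$. With Gaussian noise of fixed variance, both statements remain true if $Y$ in the second term is replaced by any other fixed responses.*

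Thus if all inputs have positive entries, the limiting predictions are the same throughout the positive orthant, however large the dataset. In regression they do not even depend on the observed responses. That heavy-tailed priors let a few weights dominate was observed by Neal [15]. Here one incoming term dominates at every unit, and the magnitude of an input cannot change which term it is.

For $K\ge2$, the ratio in (4) marks the true threshold.

**Remark 1.** *For every $K\ge2$, there are a ReLU softmax classifier with $K$ outputs and a dataset with the following properties. The data consist of pairs of inputs with equal signs and different labels. Under any truncation with $a,b\to\infty$ and $L^{K-1}/a^K\to\infty$, the predictive probability of the observed label tends to one at every training input.*

The dropout objective does not share this loss of information. Its predictions therefore cannot in general be read as approximating those of a proper model with a very wide cut-off.

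**Remark 2.** *Take a ReLU network with one input, one output and the logistic likelihood. Observe $n$ copies each of $(x,y)=(1,-1)$ and $(2,1)$. For every $n$, the exact predictive probabilities at both inputs are $1/2+O(1/m)$. In contrast, if $q_n$ is within one of the supremum of the variational dropout objective, then the probability it gives to the observed label at each input tends to one as $n\to\infty$.*

The constants in these results depend on the data and the architecture. They describe the removal of the cut-off for a fixed problem, and give no numerical guarantee for a particular floating point format. They also do not concern derivations of similar objectives from other priors, such as [12].

## 4 Sparsity in logistic regression

Let $\ell(W)=\prod_{n=1}^N(1+e^{-y_nx_n^\top W})^{-1}$ with $y_n=\pm1$, and assume that no training or test input has a zero entry. A *separator* is a $W$ with $y_nx_n^\top W>0$ for all $n$. If one exists, let $r$ be the least number of non-zero weights in a separator.

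Let $\omega$ be the log-uniform measure on separators with $r$ non-zero weights, taken modulo positive scaling. Explicitly, on each support we normalise one weight to $\pm1$ and give the remaining $r-1$ the measure $\prod \mathrm dw_j/|w_j|$.

**Proposition 3.** *The total mass $|\omega|$ is finite. Under truncation with $a,b\to\infty$,*

$$Z(\kappa)\sim2^{D-N}a^D+2^{D-r}|\omega|\,\frac{L^{D-r+1}-a^{D-r+1}}{D-r+1}, \tag{5}$$

*where the second term is absent if there is no separator. When the first term dominates, $p_\kappa(1\mid x_*,X,Y)\to1/2$. When the second dominates,*

$$p_\kappa(1\mid x_*,X,Y)\to\omega\{W:x_*^\top W>0\}/|\omega|. \tag{6}$$

*Under the Student-t prior with $\nu\to0$, the limit is (6) for separable data and $1/2$ otherwise.*

For $D=N=1$, Equation (5) recovers the normaliser $a+b$ computed in [11]. For $r\ge2$, the transition occurs at $a\asymp b^{1-(r-1)/D}$. Symmetric truncation then ignores the data, whereas the Student-t approximation votes among the sparsest separators. At fixed degrees of freedom, separation by subsets of the variables is known to govern the existence of posterior moments [9, 17]. In the present limit it governs the predictions themselves.

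## 5 Conclusion

For regular likelihoods, the log-uniform posterior is improper precisely when the likelihood survives some rescaling of the weights. The surviving directions determine both the rate of divergence and the predictions under proper approximations of the prior. Exact inference can select sparse solutions in logistic regression, depending on the approximation. In single-output ReLU networks, every common cut-off loses the input magnitudes in the limit, even on data that variational dropout fits. It remains open how these conclusions change when the width and sample size grow with the range of the cut-off.

## A Proofs

*Conventions and standard facts.* The positive constants $C,c$ may change between lines and never depend on the cut-off. In the coordinates $W=e^us$, the measure $\mu$ is counting measure in $s$ times Lebesgue measure in $u$.

For a log-concave probability measure $P$ and a non-zero polynomial $g$ of degree at most $d$, we have $P(|g|\le\delta\|g\|_{L^2(P)})\le Cd\,\delta^{1/d}$ [4]. Take $P$ uniform on a cube and use the equivalence of norms in finite dimension. For compact $Q\subset(\mathbb R\setminus\{0\})^D$, this gives

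$$\mu\{W\in Q:|g(W)|\le\delta\}\le C\delta^c, \tag{7}$$

uniformly over polynomials of bounded degree whose largest coefficient in modulus is bounded away from zero.

The closures of the cells form a complete rational fan, and each lies in a closed orthant because $0,e_i\in A$. Such a fan has a simplicial refinement. In a complete fan, the projections onto $\tau^\perp$ of the full-dimensional cones containing a cone $\tau$ tile $\tau^\perp$. See [6] for both facts.

*Construction of $\ell_\sigma$.* Fix $g=g_j$ and $v\in\sigma$. Let $g^\sigma$ be the sum of the terms of $g$ whose exponents maximise $\langle\alpha,v\rangle$. Neither these terms nor the sign of the maximum depends on $v\in\sigma$. Set $\bar g$ equal to $0$, $g^\sigma$ or $\operatorname{sgn}(g^\sigma)\cdot\infty$ according as the maximum is negative, zero or positive.

If no $g_j^\sigma(W)$ vanishes, then each $g_j(e^{tv}W)$ eventually has the sign of $g_j^\sigma(W)$ and tends to $\bar g_j(W)$. By (1), $h$ extends continuously from the orthant with these signs to its closure in $[-\infty,\infty]^J$. The limit $\ell_\sigma(W)$ is the value of this extension at $(\bar g_j(W))_j$. On the remaining null set we put $\ell_\sigma=0$.

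Rescaling by $e^x$ with $x\in\operatorname{span}\sigma$ multiplies $g^\sigma$ by a positive number, which is one when the maximum is zero. Hence $\ell_\sigma(e^xW)=\ell_\sigma(W)$. In particular, $\sigma$ is active exactly when $\ell_\sigma$ is not almost everywhere zero.

**Lemma 1.** *For $\sigma\neq\{0\}$, let $\gamma_\sigma(u)$ be the minimum of $\langle\alpha-\beta,u\rangle$ over those $\alpha,\beta\in A$ for which $\langle\alpha-\beta,\cdot\rangle$ is positive on $\sigma$. For compact $Q\subset(\mathbb R\setminus\{0\})^D$ and all $u\in\mathbb R^D$,*

$$\int_Q|\ell-\ell_\sigma|(e^uW)\,\mu(\mathrm dW)\le Ce^{-c\gamma_\sigma(u)}.$$

*Proof.* By boundedness, we may assume that $\gamma=\gamma_\sigma(u)$ is large. Fix $g=g_j$, and let $\rho$ be the largest value of $e^{\langle\alpha,u\rangle}$ over the exponents of $g^\sigma$. On $Q$ we have $|g-g^\sigma|(e^uW)\le C\rho e^{-\gamma}$.

The polynomial $W\mapsto g^\sigma(e^uW)/\rho$ has a coefficient of modulus at least $c$. By (7), $|g^\sigma(e^uW)|\ge\rho e^{-\gamma/2}$ outside a subset of $Q$ of measure at most $Ce^{-c\gamma}$. Off this subset, $g/g^\sigma=1+O(e^{-\gamma/2})$ at $e^uW$, so the two have the same sign. We also have $|\arctan g-\arctan\bar g|\le Ce^{-\gamma/2}$ there, by considering three cases:

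- If the maximum defining $g^\sigma$ is negative, then $\rho\le e^{-\gamma}$ because $0\in A$. Thus $|g|\le Ce^{-\gamma}$.
- If it is positive, then $\rho\ge e^\gamma$. Thus $|g|\ge e^{\gamma/2}/2$.
- If it is zero, use $|\arctan g-\arctan g^\sigma|\le\frac12|\log(g/g^\sigma)|$.

Apply (1) off the union of the $J$ exceptional subsets, and boundedness on that union. □

*Proof of Proposition 1.* We prove (ii) first for boxes and then for general cut-offs. Fix a simplicial refinement of the fan of cells. Call one of its cones $\tau$ *active* if the cell containing its relative interior is active. Call it *top* if, in addition, it is not a proper face of an active cone.

The top cones are exactly the pieces of dimension $\dim\sigma$ into which the closures of the cells $\sigma\in\mathcal M$ are subdivided. Indeed, if $\tau$ is a proper face of an active cone, then it lies in the closure of an active cell of dimension greater than $\dim\tau$. Conversely, the closure of such a cell is covered by active cones of that dimension, and one of them has $\tau$ as a proper face.

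*Step 1: decomposition on one cone.* Fix $s$ and a full-dimensional cone $\Delta$ of the refinement, with generators $r_1,\dots,r_D$. Use coordinates $u=\sum_it_ir_i$, $t\ge0$. For $I\subseteq\{1,\dots,D\}$, let $\sigma(I)$ be the cell containing $\sum_{i\in I}r_i$, and put

$$\varphi_I(t)=\ell_{\sigma(I)}(e^us),\qquad\|\varphi\|_t=\int_{t+[0,1]^D}|\varphi|.$$

Then $\varphi_I$ does not depend on $t_I$, and $\varphi_\emptyset(t)=\ell(e^us)$ almost everywhere.

A form $\langle\alpha-\beta,\cdot\rangle$ that is positive on $\sigma(I)$ is non-negative on $\Delta$ and positive at some $r_i$ with $i\in I$. Hence $\gamma_{\sigma(I)}(u)\ge c\min_{i\in I}t_i$. For $I\ne\emptyset$, Lemma 1 therefore gives $\|\varphi_\emptyset-\varphi_I\|_t\le C\exp(-c\min_{i\in I}t_i)$. It follows that

$$\|\varphi_I-\varphi_{I\cup\{j\}}\|_t\le Ce^{-ct_j}\qquad(j\notin I). \tag{8}$$

To see this, note that the left side does not depend on $t_I$. We may thus take $t_i\ge t_j$ for $i\in I$ and compare both functions with $\varphi_\emptyset$.

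Define $\psi_I=\sum_{I'\supseteq I}(-1)^{|I'\setminus I|}\varphi_{I'}$. By inclusion–exclusion, $\varphi_\emptyset=\sum_I\psi_I$. The function $\psi_I$ depends only on $y=t_{I^c}$. For any $j\notin I$, pairing the terms that differ by $j$ and using (8) gives $\|\psi_I\|_t\le Ce^{-ct_j}$. Choosing the largest $t_j$ and summing over unit cubes, we obtain

$$\int_{y\ge0}(1+|y|)\,|\psi_I(y)|\,\mathrm dy<\infty. \tag{9}$$

If $\varphi_I=0$ almost everywhere, letting $t_j\to\infty$ in (8) shows the same for $\varphi_{I\cup\{j\}}$, since that function does not depend on $t_j$. By induction, $\psi_I=0$ almost everywhere when the face generated by $(r_i)_{i\in I}$ is inactive. When that face is top, $\psi_I=\varphi_I$ almost everywhere.

*Step 2: integration over a box.* Let $B=\prod_k[-a_k,b_k]$ with all $a_k,b_k\ge m$. As $\Delta$ lies in an orthant,

$$B\cap\Delta=\Bigl\{t\ge0:\sum_it_i|r_{ik}|\le m_k\text{ for all }k\Bigr\},\qquad m_k\in\{a_k,b_k\}.$$

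Let $B_I$ be the section of this set at $t_{I^c}=0$, and let $|B_I|$ be its volume. The section at $t_{I^c}=y$ is contained in $B_I$, and it contains $(1-C|y|/m)B_I$ whenever $C|y|<m$. Its volume is therefore $|B_I|(1+O(|y|/m))$ for all $y\geq 0$. With (9), this yields

$$\int_{B\cap\Delta}\psi_I\,\mathrm dt=|B_I|\Bigl(\int_{y\ge0}\psi_I\,\mathrm dy+O(1/m)\Bigr). \tag{10}$$

The same inclusion, used for $0\le t_j\le m/(2C)$, gives $|B_{I\cup\{j\}}|\ge cm|B_I|$.

Put $S=\sum_{\sigma\in\mathcal M}\operatorname{vol}(\sigma\cap B)$. An active face $\tau$ that is not top is a proper face of a top cone. The last inequality then gives $\operatorname{vol}(\tau\cap B)\le CS/m$, so its term in (10) is $O(S/m)$.

Now let the face $\tau$ be top, with cell $\sigma$, and let $\Pi$ be the orthogonal projection onto $\tau^\perp=\sigma^\perp$. The Jacobian of $t\mapsto u$ is the product of the volume factors of $(r_i)_{i\in I}$ and $(\Pi r_j)_{j\notin I}$. By the invariance of $\ell_\sigma$, the term (10) multiplied by this Jacobian equals

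$$\operatorname{vol}(\tau\cap B)\Bigl(\int_{\Pi\Delta}\ell_\sigma(e^us)\,\mathrm du+O(1/m)\Bigr).$$

The integral is finite by (9). The cones $\Pi\Delta$ with $\Delta\supseteq\tau$ tile $\sigma^\perp$, so these integrals sum over $\Delta$ and $s$ to $z_\sigma$. In particular, $z_\sigma<\infty$. Summing over all faces gives

$$Z(\mathbb 1_B)=\sum_{\sigma\in\mathcal M}z_\sigma\operatorname{vol}(\sigma\cap B)+O(S/m).$$

Since the finitely many $z_\sigma$ are positive, this is (2) for boxes.

*Step 3: general cut-offs.* Write $\kappa=\int_{(0,1)^D}\mathbb 1_{B_\theta}\,\mathrm d\theta$ with $B_\theta=\prod_i\{\kappa_i>\theta_i\}$. For $\theta\in\Theta=(0,1-1/m)^D$, the set $B_\theta$ is a bounded box containing $[-m,m]^D$. Its boundary is null in every cell, so Step 2 applies to it.

Let $F(\theta)$ be either $Z(\mathbb 1_{B_\theta})$ or $\sum_{\sigma\in\mathcal M} z_\sigma V_\sigma(\mathbb 1_{B_\theta})$. Both are non-negative and non-increasing in each $\theta_i$. The substitution $\theta\mapsto(1-1/m)\theta$ therefore gives

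$$(1-1/m)^D\int_{(0,1)^D}F\le\int_\Theta F\le\int_{(0,1)^D}F.$$

Integrating the result of Step 2 over $\Theta$ now proves (ii).

*Step 4: parts (i) and (iii).* Suppose that a direction $v$ as in (i) exists. For some $s$, the function $u\mapsto\ell(e^us)$ has infinite integral along a family of lines parallel to $v$ of positive measure. Tonelli's theorem gives $Z=\infty$, without any use of regularity. If no such direction exists, then $\mathcal M=\{\{0\}\}$, and $Z=z_{\{0\}}<\infty$ by (ii).

For (iii), add a constant to $\chi$ so that $\chi\ge1$. Then $(\ell\chi)_\sigma=\ell_\sigma\chi_\sigma$ almost everywhere, and $\ell\chi$ has the same active cells as $\ell$. Apply (ii) to both functions and divide. This proves (3) for large $m$, and boundedness of $\chi$ covers the remaining $m$. □

**Lemma 2.** *Consider a network from Section 3 with a power-like activation. For $v$ outside a finite union of hyperplanes, every output and every difference of two outputs, evaluated at input $x$ and weights $e^{tv}s$, is asymptotic to $\xi e^{t\lambda}$ with $\xi\ne0$ and $\lambda\ne0$. Both $\lambda$ and $\operatorname{sgn}\xi$ depend on $x$ only through $\operatorname{sgn}x$. Moreover, $\lambda$ is at least the coordinate of $v$ of each output bias involved.*

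*Proof.* Call a quantity negligible if it is $o(e^{-Rt})$ for every $R$. We show by induction that each unit in a given layer is either negligible or asymptotic to $\xi e^{t\lambda(v)}$ with $\xi\neq0$. Here $\lambda$ belongs to a fixed finite set of linear forms in the coordinates of this and earlier layers. Which case occurs, the form $\lambda$, and $\operatorname{sgn}\xi$ will depend on $x$ only through $\operatorname{sgn}x$. All of this holds with $\lambda=0$ for the inputs, and for the constant one that multiplies a bias.

A pre-activation in the next layer is a sum over incoming weights $i$. Its non-negligible terms include the bias and have exponents $v_i+\lambda_i(v)$. No $\lambda_i$ involves a coordinate of the new layer, so these linear forms are non-zero and pairwise distinct. Outside finitely many hyperplanes, their values are also non-zero and distinct. The term with the largest exponent then determines the asymptotics.

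The pre-activation thus tends to one of $0^\pm,\pm\infty$, and the choice depends on $x$ only through $\operatorname{sgn}x$. Applying $\phi$ either multiplies the exponent by one of at most four numbers $p$, or gives a negligible quantity. This completes the induction. The same argument applies to an output, and to a difference of two outputs because they have disjoint sets of incoming weights. □

*Proof of Proposition 2.* By Lemma 2, for almost every $v$ all outputs and differences have limits in $\{0,\pm\infty\}$ that are determined by the signs of the input. Hence $\ell_v(s)=\lim_t\ell(e^{tv}s)$ exists, and

$$T=\sum_s\int\ell_v(s)\,\kappa(v)\,\mathrm dv$$

depends on $X$ only through $\operatorname{sgn}X$. Let $Z_*$ and $T_*$ be the analogues of $Z(\kappa)$ and $T$ with the test pair added to the data. The predictive density is $Z_*/Z(\kappa)$, and it suffices to compare it with $T_*/T$. Both ratios are at most $\sup_f p(y_*\mid f)<\infty$.

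With Gaussian noise, $\ell_v(s)$ equals $\prod_np(y_n\mid0)$ if all training outputs tend to zero, and vanishes otherwise. This product cancels in $T_*/T$, which is therefore also independent of $Y$.

For ReLU activations, the open cells contribute exactly $T$ to the sum in (2). The span of any other cell projects bijectively onto some $\dim\sigma$ coordinates. Bounding the other factors of $\kappa$ by one gives $V_\sigma\le CL^{\dim\sigma}\le CL^{D-1}$. Thus

$$Z(\kappa)=(1+O(1/m))\,T+O(L^{D-1}), \tag{11}$$

and likewise for $Z_*$ and $T_*$.

To bound $T$ from below, take all signs negative. Choose $v$ so that the output biases have negative coordinates, and so that the bias has the largest incoming coordinate at each first-layer unit. Every hidden unit is then eventually zero, and all outputs tend to zero. Hence $\ell_v(s)=\prod_np(y_n\mid0)>0$. With $d$ inputs and $H$ first-layer units, symmetry shows that the integral of $\kappa$ over these $v$ is $(d+1)^{-H}a^KL^{D-K}$. Therefore $T\ge ca^KL^{D-K}$, and (11) gives

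$$Z_*/Z(\kappa)=T_*/T+O(1/m+L^{K-1}/a^K). \tag{12}$$

When the error term is not small, (12) holds simply because both ratios are bounded. This proves (4). For $K=1$, use $a\ge m-1$.

For a power-like activation under truncation, substitute $u=Lv$ and use $\ell_{Lv}=\ell_v$. Dominated convergence gives

$$\frac{|Z(\kappa)-T|}{L^D}\le\sum_s\int_{[-1,1]^D}|\ell(e^{Lv}s)-\ell_v(s)|\,\mathrm dv\to0,$$

and the same holds with the test pair added. Since $\ell$ is continuous and positive on $[-1,1]^D$, we have $Z(\kappa)\ge ca^D\ge cL^D$. Hence $Z_*/Z(\kappa)-T_*/T\to0$. □

*Proof of Remark 1.* Use $K$ inputs and one hidden layer of $K$ units. For $k=2,\dots,K$, give the input $e_1+e_k$ label $1$ and the input $2e_1+e_k$ label $k$. The assumption implies $a/L\to0$, and so $b\sim L$.

Consider an active open cell, a generic $v$ in it, and signs $s$ with $\ell_v(s)>0$. By Lemma 2, $f_1-f_k$ has the same limit at both inputs of the $k$th pair. Both labels have positive limiting probability, so this limit is zero. Lemma 2 then forces all $K$ output biases to have negative coordinates. The open cells therefore contribute $O(a^KL^{D-K})=o(L^{D-1})$ to (2).

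Next consider the directions $v$ whose coordinates are as follows:

- The bias $\beta$ of hidden unit $1$ and its weight $w$ from input $1$ have a common coordinate in $(4,5)$.
- For $k\ge2$, the weights from input $k$ to hidden unit $k$, and from there to output $k$, have coordinates in $(4,5)$.
- The weight from hidden unit $1$ to output $1$ has its coordinate in $(7,8)$.
- All other coordinates lie in $(0,1)$.

Take $w<0$ with $|w|<\beta<2|w|$, and take all other weights positive. At $e_1+e_k$, output $1$ is positive and grows faster than $e^{11t}$, while the others are $O(e^{10t})$. At $2e_1+e_k$, hidden unit $1$ is eventually off. Output $k$ is then positive and grows faster than $e^{8t}$, while the others are $O(e^{6t})$. So the likelihood tends to one on an open set of $W$.

These directions form an open subset of a hyperplane that is a union of cells. They therefore meet an active cell of dimension $D-1$ in the positive orthant. That cell is maximal by the description of the active open cells, and it has $V_\sigma=cb^{D-1}$. The sum in (2) is thus at least $cL^{D-1}$.

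Cells of dimension at most $D-2$ contribute $O(L^{D-2})$. A cell of dimension $D-1$ on which two output biases have non-positive coordinates contributes $O(aL^{D-2})$, because a projection that drops one coordinate retains at least one of the two. Both contributions are $o(L^{D-1})$.

On each remaining maximal cell, every polynomial representing a difference of outputs contains a bias with a positive coordinate. It therefore tends to $\pm\infty$ for almost every $W$. All limiting class probabilities are then zero or one, so the observed labels have probability one almost everywhere on $\{\ell_\sigma>0\}$. Equation (3) completes the proof. □

*Proof of Remark 2.* By Lemma 2, for almost every $v$ the output has the same limit at both inputs. We have $\ell_v(s)>0$ only if this limit is zero. Hence $T_*/T=1/2$, and (12) gives the first claim.

The penalty $\mathrm{KL}(q\|\mu)$ is finite for every non-degenerate factorised Gaussian and is bounded below uniformly [10, Remarks 1 and 2]. Let $R(q)$ be the sum of the expected log losses at the two observations, so that the objective is $-nR(q)-\mathrm{KL}(q\|\mu)$.

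The network can compute any multiple of $x-3/2$ on $x>0$, and the loss is continuous with polynomial growth in $W$. For each $\varepsilon>0$, some Gaussian $q_\varepsilon$ with small variances therefore has $R(q_\varepsilon)\le\varepsilon$. Comparing $q_n$ with $q_\varepsilon$ gives $R(q_n)\le\varepsilon+C_\varepsilon/n$, and so $R(q_n)\to0$. By Jensen's inequality, each observed label has predictive probability at least $e^{-R(q_n)}$. □

*Proof of Proposition 3.* Here $A=\{0,e_1,\dots,e_D\}$, so the cells are the weak orderings of $0,v_1,\dots,v_D$. Cells with $\max_iv_i<0$ have $\ell_\sigma=2^{-N}$. The open ones among them contribute $2^{D-N}a^D$ to (2) and have predictive probability $1/2$. All other cells with $\max_iv_i\le0$ lie in their closures and are not maximal.

Suppose now that $\max_iv_i>0$ is attained on the index set $I$. Since the inputs have no zero entries, $\ell_\sigma$ is almost everywhere the indicator that $W_I$, extended by zeros, is a separator. The limiting test probability is the indicator that $x_{*,I}^\top W_I>0$.

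Passing to a cell whose closure contains $\sigma$ amounts to breaking ties, which can replace $I$ by any non-empty subset. Hence $\sigma$ is maximal exactly when $I$ is an inclusion-minimal support of a separator and there are no other ties.

Fix such an $I$ and an index $i\in I$. Use $(u_i,u_{I^c})$ as coordinates along the span of $\sigma$, and $(u_j-u_i)_{j\in I\setminus\{i\}}$ as coordinates across it. The joint change of variables has determinant $\pm1$. The cells belonging to $I$ therefore contribute

$$2^{D-|I|}\,\zeta_I\,U_{|I|},\qquad U_j=\int_0^\infty\kappa_1(t)^j\Bigl(\int_{-\infty}^t\kappa_1\Bigr)^{D-j}\mathrm dt.$$

Here $\zeta_I$ is the log-uniform measure of the separators with support $I$ and $|w_i|=1$. It is positive, and it is finite by Proposition 1(ii). By definition, $|\omega|=\sum_{|I|=r}\zeta_I$.

Under truncation,

$$U_j=\frac{L^{D-j+1}-a^{D-j+1}}{D-j+1}\asymp bL^{D-j}.$$

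Supports with $|I|>r$ are thus negligible. Equations (2) and (3) give (5) and both predictive limits.

For the Student-t cut-off with $\nu\le1/2$, we have $e^{-\nu t}/2\le\kappa_1(t)\le e^{-\nu t}$ for $t\ge0$, and $\kappa_1(t)\le\min(1,e^t/\nu)$ for $t<0$. Hence $a\le1+\log(1/\nu)$ and $U_j\asymp\nu^{-(D-j+1)}$, where the lower bound comes from $t\in[1/\nu,2/\nu]$. If a separator exists, the supports of size $r$ dominate all other terms as $\nu\to0$, and (3) gives (6). Otherwise the only maximal cells are the open cells of the negative orthant, and the limit is $1/2$. □
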